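# Capacity Limits of Stochastic Neural Networks for Causal Inference with a Gaussian Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

CI-StoNet (Fang and Liang, 2026) models treatment and outcome as sparse neural networks of a missing confounder, and its theory lets these networks grow polynomially with the sample size $n$. We study how large they can be if the causal effect is to be estimated uniformly well. The treatment is binary, the outcome regression is bounded, and a Gaussian confounder is measured by a Gaussian proxy with known noise, so the effect is identified.

Suppose the confounder is scalar, the treatment and outcome modules have at most $N_A$ and $N_Y$ linear pieces, and propensities lie in $[\kappa,1-\kappa]$ with $n^{-1/64}\le\kappa\le1/4$. The minimax error for the mean potential outcome is then of order
$$
\min\Big\{1,\ \frac{\min(N_A,N_Y)\,\log(1/\kappa)}{\sqrt{\log n}}\ n^{-\Theta(1/\max(N_A,N_Y))}\Big\}.
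$$
The lower bound requires both sizes to exceed a constant, and $N_Y\ge\min\{N_A,C(\log\log n)^2\}$.

For any fixed dimension and fixed $\kappa$, the minimax error over sparse ReLU networks tends to zero with $\frac12\log\log n$ nonzero parameters. With $9\log\log n$ parameters it tends to $1-2\kappa$, a value attained by ignoring the proxy. For Hölder mechanisms of orders $\alpha$ and $\beta$, it is of order $(\log n)^{-(\alpha+\beta)/2}$.

## 1 Introduction

An observational study determines a causal effect when treatment is as good as random given the confounders:
$$
A\ \perp\!\!\!\perp\ \{Y(0),Y(1)\}\mid Z .
$$
Here $A$ is the treatment, $Y(a)$ is a potential outcome, and $Z$ is the confounder. Often only a noisy proxy $X$ of $Z$ is recorded. Kuroki and Pearl (2014) showed that a known measurement mechanism can restore identification. Vollmer, Pfister and Weichwald (2026) extended this to continuous, multivariate confounders with additive measurement noise.

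Neural latent-variable methods try to exploit such structure. Louizos et al. (2017) used a variational autoencoder, which Rissanen and Marttinen (2021) found can fail on complex distributions. Fang and Liang (2026) introduced CI-StoNet and analysed it through sparse deep learning theory. Their Theorem 1 gives consistency, under conditions on the likelihood and the training algorithm, for networks with almost $n$ connections. Their Theorem 2 bounds the misspecification error by the network approximation error. Both are stated without proxies. With a proxy, their Theorem A3 bounds the error by nuisance estimation errors multiplied by $1/\kappa$ and $1/\kappa^2$, where $\kappa$ measures overlap. These results leave open how fast the estimation error can decrease.

Rates are known in neighbouring problems. Gaussian deconvolution of smooth functions has logarithmic rates (Carroll and Hall, 1988; Fan and Truong, 1993). A mixing distribution with $k$ atoms is estimated at rate $n^{-\Theta(1/k)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). With observed confounders, the two nuisance functions enter the rate jointly (Robins et al., 2009). To our knowledge, no earlier work gives the minimax error of a causal effect with a missing confounder in terms of the two module sizes and the overlap.

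We study the proxy model with a known linear encoder, which is favourable to the analyst, and obtain three results.

(i) **A minimax rate in both module sizes and overlap.** For a scalar confounder we prove the rate in the abstract, under the conditions stated there. The smaller module determines the prefactor and the larger determines the power of $n$. Overlap enters only through $\log(1/\kappa)$.

(ii) **A $\log\log n$ limit on sparse networks.** For fixed dimension and overlap, uniform consistency breaks down at order $\log\log n$ nonzero ReLU parameters. Beyond that order, we find the exact limit of the minimax error.

(iii) **A logarithmic rate for smooth mechanisms.** For fixed dimension and overlap, the optimal error over Hölder classes is logarithmic, although their network approximation error is polynomially small.

## 2 Minimax Rates for CI-StoNet with a Proxy

### 2.1 The Model

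We observe $n$ independent copies of $(X,A,Y)$, where
$$
\begin{aligned}
&X\sim N(0,I_d),\qquad Z=\rho X+e_z,\qquad e_z\sim N(0,(1-\rho^2)I_d),\\
&A\mid Z,X\sim\mathrm{Bernoulli}(p(Z)),\qquad Y(a)=\mu(Z,a)+e_y,\qquad Y=Y(A).
\end{aligned}\tag{1}
$$
The noise $e_z$ is independent of $X$, and $e_y\sim N(0,\sigma_y^2)$ is independent of $(X,Z,A)$. The constants $\rho\in(0,1)$ and $\sigma_y\ge0$ are known. Equivalently, $Z\sim N(0,I_d)$ and $X$ is $\rho Z$ plus independent Gaussian noise. This is the basic proxy model of Fang and Liang with a linear first module.

Throughout we assume
$$
\kappa\le p\le1-\kappa,\qquad 0<\kappa\le1/4,\qquad |\mu|\le1 .
$$
Write $m=\mu(\cdot,1)$. The target is $\psi=\mathbb E\,Y(1)=\mathbb E\,m(Z)$. The minimax error over a class $\mathcal C$ of models is
$$
R_n(\mathcal C)=\inf_{\hat\psi}\ \sup_{P\in\mathcal C}\ \mathbb E_P|\hat\psi-\psi(P)| .
$$

Let $\mathcal P(N_A,N_Y,\kappa)$ consist of the models in which $p$ and each $\mu(\cdot,a)$ are continuous and, on every line, piecewise affine with at most $N_A$ and $N_Y$ pieces respectively. A ReLU network with hidden widths $w_1,\dots,w_L$ has at most $\prod_l(w_l+1)$ pieces on a line. Conversely, when $d=1$, a bounded function with $N$ pieces is a network with one hidden layer of $N-1$ units. Put $N_{\min}=\min(N_A,N_Y)$ and $N_{\max}=\max(N_A,N_Y)$.

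**Remark 1.** We work with a proxy because the structural assumptions of the proxy-free model do not identify $\psi$. Take $A\sim\mathrm{Bernoulli}(1/2)$, $Z=tA+e_z$ and $Y=Z-tA+e_y$. The law of $(A,Y)$ does not depend on $t$, but $\psi=-t/2$. Obstructions of this kind are due to D'Amour (2019).

### 2.2 Theoretical Analysis

**Theorem 1 (Minimax rate).** There are positive constants $c,C,N_0,n_0$, depending only on $(d,\rho,\sigma_y)$, such that the following holds. Let $n\ge n_0$ and $n^{-1/64}\le\kappa\le1/4$, and write $R_n=R_n(\mathcal P(N_A,N_Y,\kappa))$.

(i) For every $d$, if $N_{\min}\ge N_0$ and $N_Y\ge\min\{N_A,C(\log\log n)^2\}$, then
$$
R_n\ge c\,\min\Big\{1,\ \frac{N_{\min}\log(1/\kappa)}{\sqrt{\log n}}\,n^{-C/N_{\max}}\Big\}.
$$

(ii) For $d=1$ and all $N_A,N_Y\ge1$,
$$
R_n\le C\,\min\Big\{1,\ \frac{N_{\min}\log(1/\kappa)}{\sqrt{\log n}}\,n^{-c/N_{\max}}\Big\}.
$$

(iii) For every $d$ and all $N_A,N_Y\ge1$, we have $R_n\le CN_{\min}/(\kappa\sqrt{\log n})$.

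When $N_{\max}\ge\log n$, the powers of $n$ are of constant order, so (i) and (ii) agree up to a constant factor. For fixed $\kappa$, so do (i) and (iii), in every dimension. Substituting particular sizes into (i) and (ii) gives the region of uniform consistency.

**Corollary 1.** Let $d=1$ and fix $\kappa$.

(a) If $N_A\asymp(\log n)^{a_1}$ and $N_Y\asymp(\log n)^{a_2}$ with $a_1,a_2>0$, then
$$
R_n\to0\quad\Longleftrightarrow\quad \min(a_1,a_2)<\tfrac12\ \text{ or }\ \max(a_1,a_2)<1 .
$$

(b) Let $N_A=N_Y=N$. For suitable constants $c',C'>0$, we have $R_n\to0$ if $N\le c'\log n/\log\log n$, and $\liminf R_n>0$ if $N\ge C'\log n/\log\log n$.

**Remark 2.** The two alternatives in (a) have different causes. The data resolve the confounder down to a scale $n^{-\Theta(1/N_{\max})}/\sqrt{\log n}$. Improving on $1/\sqrt{\log n}$ therefore requires both modules to be simple. The confounding left below this scale is small as soon as either module is simple.

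**Remark 3.** The models that prove (i) have one hidden layer, $O(\log n)$ units and weights of size $O(n^3)$. They meet the capacity condition of Fang and Liang. The lower bound covers every estimator, and it remains valid when the encoder or the noise levels must be learned.

## 3 Sparse Deep Networks and Smooth Mechanisms

Let $\mathcal S(s,\kappa)$ consist of the models (1) in which $p$, $\mu(\cdot,0)$ and $\mu(\cdot,1)$ are ReLU networks of any depth, each with at most $s$ nonzero weights and biases.

**Theorem 2 (Sparsity limit).** Fix $d$ and $\kappa$.

(i) If $s_n\le\frac12\log\log n$, then $R_n(\mathcal S(s_n,\kappa))\to0$.

(ii) If $s_n\ge9\log\log n$, then $R_n(\mathcal S(s_n,\kappa))\to1-2\kappa$. This remains true when all parameters are restricted to $[-2,2]$.

The limit in (ii) is attained by $\frac2n\sum_iA_iY_i$, which discards the proxy and treats assignment as a fair coin toss. Hence identification, overlap and sparsity cannot give uniform consistency for networks of polynomial size. Any further conditions that do give it must exclude some networks with $O(\log\log n)$ bounded parameters.

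Next let $\mathcal H(\alpha,\beta,\kappa)$ consist of the models (1) with Hölder norms $\|p\|_{C^\alpha(\mathbb R^d)}\le L$ and $\|\mu(\cdot,a)\|_{C^\beta(\mathbb R^d)}\le L$, for a fixed $L\ge1$.

**Theorem 3 (Smooth mechanisms).** For fixed $d$, $\kappa$ and $\alpha,\beta>0$,
$$
R_n(\mathcal H(\alpha,\beta,\kappa))\asymp(\log n)^{-(\alpha+\beta)/2}.
$$

**Remark 4.** Fang and Liang split the total error into estimation error and misspecification error. For Hölder mechanisms, their bound on the second is $n^{-\alpha/(2\alpha+d)}$ up to logarithms. By Theorem 3, the two errors cannot both be uniformly polynomially small in the proxy model.

## 4 Conclusion

Even with a known Gaussian proxy mechanism, uniform consistency allows only order $\log\log n$ nonzero parameters in deep ReLU modules. For a scalar confounder, Theorem 1 describes how the two module sizes and the overlap determine the attainable error.

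The results have several limitations. The constants in the exponent of Theorem 1 do not match, nor do the constants $\frac12$ and $9$ in Theorem 2. The matching lower bound is not proved when $N_Y$ is below both $N_A$ and $C(\log\log n)^2$. For $d>1$, we have not determined the sharp dependence on $\kappa$, or the rate when $N_{\max}=o(\log n)$. Finally, the consistent estimators use the known encoder and are not claimed to be computationally efficient.

## References

- Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *JASA* 83.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.
- Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.
- Fang, Y. and Liang, F. (2026). Stochastic neural networks for causal inference with missing confounders. *ICLR*; arXiv:2603.01230.
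- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. AMS* 129.
- Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. AMS.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Louizos, C., Shalit, U., Mooij, J., Sontag, D., Zemel, R. and Welling, M. (2017). Causal effect inference with deep latent-variable models. *NeurIPS*.
- Rissanen, S. and Marttinen, P. (2021). A critical look at the consistency of causal estimation with deep latent variable models. *NeurIPS*.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
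- Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

# Appendix: Theoretical Proofs

Let $\phi$ be the standard normal density and $\|\cdot\|$ the norm of $L^2(\phi)$. Put $\sigma=\sqrt{1-\rho^2}$. The sample size is large, and $c,C$ may change from line to line. All lower bounds take $\mu(\cdot,0)=0$ and use Le Cam's inequality: for two models in the class, with single-observation laws $P$ and $P'$,
$$
R_n\ge\tfrac12|\psi-\psi'|\,\big(1-n\,\mathrm{TV}(P,P')\big).\tag{A1}
$$

## A1 Proof of the Upper Bounds in Theorem 1

### A1.1 The estimator

Let $H_\nu$, $\nu\in\mathbb N^d$, be the orthonormal Hermite polynomials. Set $B=2/\rho^2$ and
$$
\|g\|_*^2=\sum_\nu B^{-|\nu|}\,|\mathbb E\,g(Z)H_\nu(Z)|^2 .
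$$
We use the same norm on coefficient sequences. Since $\mathbb E[H_\nu(X)\mid Z]=\rho^{|\nu|}H_\nu(Z)$, the statistics
$$
\frac{\rho^{-|\nu|}}n\sum_iA_iH_\nu(X_i),\qquad \frac{\rho^{-|\nu|}}n\sum_iA_iY_iH_\nu(X_i)
$$
are unbiased for the Hermite coefficients of $p$ and $pm$. Their variances are at most $\rho^{-2|\nu|}(1+\sigma_y^2)/n$. Both sequences therefore have mean squared error $O(1/n)$ in $\|\cdot\|_*$.

From a countable $L^2(\phi)$-dense subset of the class, choose $(p',m')$ to minimise, within $1/n$, the sum of the distances from $p'$ and $p'm'$ to these sequences. Report $\psi'=\mathbb E\,m'(Z)$. By Markov's inequality, with probability $1-O(n^{-1/2})$ the functions $f_1=p-p'$ and $f_2=pm-p'm'$ satisfy
$$
|f_j|\le2,\qquad\|f_j\|_*\le\delta:=n^{-1/4}.\tag{A2}
$$
It remains to bound $|\psi-\psi'|$ under (A2). Put $\lambda=\log(1/\delta)$.

### A1.2 Recoverable frequencies

Part (b) of the next lemma adapts the polynomial interpolation method that Wu and Yang (2020) use for finite mixtures.

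**Lemma A1.** Suppose $|f|\le2$ and $\|f\|_*\le\delta$. Then $|\mathbb E f(Z)e^{it\cdot Z}|\le C\sqrt\delta$ for $|t|\le\Omega$, in each of these cases:

(a) $\Omega=c\sqrt\lambda$;

(b) $d=1$, $f$ is piecewise quadratic with at most $N\ge1$ knots, and $\Omega=c\sqrt\lambda\,e^{c\lambda/N}$.

*Proof.* The Hermite coefficients of $e^{it\cdot z}$ are $e^{-|t|^2/2}(it)^\nu/\sqrt{\nu!}$. Cauchy–Schwarz bounds the expectation by $\delta e^{B|t|^2/2}$, which proves (a).

For (b), put $u=\lambda/N$. If $u$ is below a fixed constant $u_0$, then (a) applies after decreasing $c$. So assume $u\ge u_0\ge1$.

Replace $f$ by $f\,1\{|z|\le2\sqrt\lambda\}$. This changes it by at most $2\delta$ in $L^2(\phi)$. After adding dummy knots, it has exactly $3N$ knots, all in $[-2\sqrt\lambda,2\sqrt\lambda]$. Using distributional derivatives, define
$$
M_j(t)=\langle f^{(j)},e^{itz}\phi(z)\rangle,\qquad 0\le j\le3 .
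$$

The distribution $f'''$ is a combination of point masses at the knots and their first two derivatives. Let $P_t$ be the polynomial of degree less than $k=9N$ that interpolates $e^{itz}$ with multiplicity three at each knot. Then
$$
M_3(t)=-\int f\,(P_t\phi)''' .
$$
A divided difference of $e^{itz}$ of order $j$ has modulus at most $|t|^j/j!$, however close the nodes are. Newton's formula and $\|Z\|_{L^{2j}}\le\sqrt{2j}$ give, for $|t|\le\Omega$,
$$
\|P_t\|\le\sum_{j<k}\frac{(7\sqrt\lambda\,|t|)^j}{j!}\le e^k\max\Big\{1,\frac{7\sqrt\lambda\,|t|}k\Big\}^k\le(e\,u\,e^{cu})^{9N}.
$$
We have $(H_j\phi)'''=-\sqrt{(j+1)(j+2)(j+3)}\,H_{j+3}\phi$. Cauchy–Schwarz now gives
$$
|M_3(t)|\le\delta\,(Cu\,e^{cu})^{9N}\le\sqrt\delta ,
$$
provided $c\le1/36$ and $u_0$ is large.

Integration by parts shows that $(e^{t^2/2}M_j)'=ie^{t^2/2}M_{j+1}$. Since $e^{-t^2/2}\int_0^{|t|}e^{v^2/2}dv\le2$, it follows that
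$$
\sup_{|t|\le\Omega}|M_j|\le|M_j(0)|+2\sup_{|t|\le\Omega}|M_{j+1}| .
$$
For $j\le2$ we have $|M_j(0)|=\sqrt{j!}\,|\mathbb E f(Z)H_j(Z)|\le C\delta$. Three applications of the last display bound $M_0$. ∎

We use the lemma through the following consequence. Let $q$ have Fourier transform supported in $\{|t|\le\Omega\}$, with $\int(1+|w|)|q(w)|\,dw\le C$. Fourier inversion gives $\|q*(f\phi)\|_\infty\le C\Omega^d\sqrt\delta$. The integral of $|q*(f\phi)|$ over $\{|w|>T\}$ is at most $C/T$. Optimising over $T$,
$$
\|q*(f\phi)\|_{L^1}\le C(\Omega^d\sqrt\delta)^{1/(d+1)}.\tag{A3}
$$
In case (a) this is $O(n^{-c})$. In case (b) we have $\Omega\le\delta^{-1/4}$, so it is $O(n^{-1/32})$.

### A1.3 Residual confounding

Let $\xi$ be independent of $Z$ with density $q$, and put $W=Z+\xi$. Adjusting for $W$ in place of $Z$ gives
$$
\psi_W=\mathbb E\,\frac{\mathbb E[p(Z)m(Z)\mid W]}{\mathbb E[p(Z)\mid W]} .
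$$

**Lemma A2.** In $\mathcal P(N_A,N_Y,\kappa)$ we have $|\psi_W-\psi|\le CN_{\min}\mathbb E|\xi|/\kappa$. If $d=1$, then also, for every $h\ge0$,
$$
|\psi_W-\psi|\le CN_{\min}\Big(h+\log(1/\kappa)\,\mathbb E|\xi|+\kappa^{-1}\mathbb E\big[|\xi|\,1\{|\xi|>h\}\big]\Big).
$$

*Proof.* Write $\psi_W-\psi=\mathbb E\Delta$, where
$$
\Delta=\frac{\mathrm{Cov}(p(Z),m(Z)\mid W)}{\mathbb E[p(Z)\mid W]},\qquad|\Delta|\le2 .
$$
If $g$ has total variation at most $V$ on every line, integration along lines parallel to $v$ gives
$$
\mathbb E|g(Z+v)-g(Z)|\le V|v| .\tag{A4}
$$
We may take $V=2N_Y$ for $m$ and $V=N_A$ for $p$. First let $d=1$.

*Bound in terms of $N_Y$.* The quantity $\Delta$ is a difference of two weighted averages of $m(Z)-m(W)$. Hence
$$
|\Delta|\le2\sup_{|v|\le h}|m(W+v)-m(W)|+\frac2\kappa\,\mathbb E\big[|m(Z)-m(W)|\,1\{|\xi|>h\}\mid W\big].
$$
The density of $W$ is at most one, so the supremum has expectation at most $4hN_Y$. The second term is handled by (A4).

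*Bound in terms of $N_A$.* Put $\varepsilon=\mathbb E[\,|p(Z)-p(W)|\mid W]/p(W)$. If $\varepsilon\le1/2$, the denominator of $\Delta$ is at least $p(W)/2$, so $|\Delta|\le4\varepsilon$. If $\varepsilon>1/2$, the same inequality follows from $|\Delta|\le2$.

The probability that $W$ is within $h$ of a knot of $p$ is at most $2hN_A$. Off this event,
$$
\frac{|p(Z)-p(W)|}{p(W)}\le|\xi|\,|(\log p)'(W)|+\kappa^{-1}|p(Z)-p(W)|\,1\{|\xi|>h\}.
$$
Take expectations, using (A4) and $\int|(\log p)'|\le N_A\log(1/\kappa)$.

With $h=0$, both arguments need only (A4). This gives the first assertion in every dimension. ∎

### A1.4 Proof of parts (ii) and (iii)

Put $G_0=q*\phi$, $G_1=q*(p\phi)$ and $G_2=q*(pm\phi)$. Then $\psi_W=\int G_0G_2/G_1$, with $G_1\ge\kappa G_0$ and $|G_2|\le G_1$. Comparing the true and fitted models,
$$
|\psi_W-\psi_W'|\le\kappa^{-1}\big(\|q*(f_1\phi)\|_{L^1}+\|q*(f_2\phi)\|_{L^1}\big).\tag{A5}
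$$

For (ii), the functions $f_1,f_2$ are piecewise quadratic with at most $4N_{\max}$ knots. Take $\Omega$ from Lemma A1(b). Let $j=\lceil\log(1/\kappa)\rceil$ and $\operatorname{sinc}v=\sin(v)/v$. Give $\Omega\xi$ the density proportional to
$$
\operatorname{sinc}^4(v/8)\ \operatorname{sinc}^{2j}\!\big(v/(4j)\big).
$$
Its Fourier transform is supported in $[-1,1]$, and its normalising integral is bounded below. The second factor is at most one everywhere, and at most $\kappa$ for $|v|\ge4ej$. With $h=4ej/\Omega$ we obtain
$$
\mathbb E|\xi|\le C/\Omega,\qquad\mathbb E\big[|\xi|1\{|\xi|>h\}\big]\le C\kappa/\Omega .
$$
Apply Lemma A2 to both models, and then (A3) and (A5):
$$
|\psi-\psi'|\le CN_{\min}\log(1/\kappa)/\Omega+C\kappa^{-1}n^{-1/32}.
$$
The last term is $O(n^{-1/64})$. For small $c$, both it and the failure probability of (A2) are absorbed by the first term. Since $R_n\le1$ always, (ii) follows.

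For (iii), take $\Omega=c\sqrt\lambda$. Let $\Omega\xi$ have independent coordinates with density proportional to $\operatorname{sinc}^4(v/(4\sqrt d))$. Use the first assertion of Lemma A2 with (A3) and (A5). ∎

## A2 Proof of the Lower Bound in Theorem 1

It suffices to treat $d=1$, since the modules may depend on the first coordinate alone. We change the outcome on a set $S$ of low propensity. We then use the larger module to cancel the first $K$ moments of the resulting change in the data.

### A2.1 Two lemmas on polynomials

The first lemma is an inequality of Logvinenko–Sereda type (see Kovrijkine, 2001), proved by the classical Poisson-kernel method. Letting the gaps grow away from $S$ reduces the number of intervals from order $K$ to order $J+\log^2K$.

**Lemma A3.** There is an absolute constant $C_0$ with the following property. Let $K\ge2$ and $J\ge1$ be integers, let $1\le b\le K/J$, and let $0<\epsilon\le1/18$. Put $\ell_0=b/K$ and
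$$
\tilde S=\bigcup_{j=0}^{J-1}[j\ell_0,(j+\epsilon)\ell_0],\qquad S=\sin(\tilde S).
$$
Then $[-1,1]\setminus S$ splits into sets $E_+$ and $E_-$, each a union of at most $C_0(J+\log^2K)$ intervals, such that every polynomial $P$ of degree less than $K$ satisfies
$$
\int_S|P|\le\epsilon\,e^{C_0b}\int_{E_\pm}|P| .
$$

*Proof.* **Step 1 (the sets).** Let $\gamma=\gamma_0/\log(eK)$, where the absolute constant $\gamma_0\le1/2$ is chosen below. Define
$$
\ell(\theta)=\ell_0+\gamma\big(\operatorname{dist}(\theta,\pi\mathbb Z)-J\ell_0\big)_+ .
$$
Then $1/K\le\ell\le2$, and $\ell=\ell_0$ on $\tilde S$.

Split $[-\pi/2,\pi/2]$ into $\lceil\int_{-\pi/2}^{\pi/2}d\theta/\ell\rceil$ consecutive blocks of equal $d\theta/\ell$ measure. The number of blocks is at most
$$
1+2J+2\gamma^{-1}\log(1+K)=O(J+\log^2K).
$$
Each block has measure in $[1/2,1]$, and $\ell$ varies on it by a factor at most $e^\gamma\le2$. A block containing $\theta$ thus has length between $\ell(\theta)/4$ and $2\ell(\theta)$.

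Let $E_+$ and $E_-$ be the images under $\sin$ of the left and right halves of the blocks, with $\tilde S$ removed. A half-block of length $y\ge\ell_0/8$ loses at most $\epsilon(y+\ell_0)\le y/2$.

Fix a sign and put $E=\{t\in\mathbb R:\sin t\in E_\pm\}$. By reflection and periodicity,
$$
\big|E\cap[\theta-2\ell(\theta),\theta+2\ell(\theta)]\big|\ge\ell(\theta)/16\qquad\text{for all }\theta\in\mathbb R.\tag{A6}
$$

**Step 2 (a pointwise bound).** We claim that every trigonometric polynomial $g$ of degree at most $2K$ satisfies
$$
|g(\theta)|\le e^{DK\ell(\theta)}\,\ell_0^{-1}\int_{E\cap[-\pi,\pi]}|g| ,\tag{A7}
$$
with $D$ absolute. Normalise the integral to equal $\ell_0$, and let $U=\log|g|$. The functions $g(\zeta)e^{\pm2iK\zeta}$ are bounded and analytic in the upper and lower half-planes respectively. Hence, for $y\neq0$,
$$
U(x+iy)\le2K|y|+\frac1\pi\int\frac{|y|\,U(t)}{(t-x)^2+y^2}\,dt .
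$$
Average this over the disc with centre $\theta$ and radius $\ell(\theta)$. Since $U$ is subharmonic,
$$
U(\theta)\le2K\ell(\theta)+\int U\,k_\theta .
$$
Here $k_\theta$ is the average of the Poisson kernels. It is a probability density with
$$
k_\theta(t)\le\frac{C\ell(\theta)}{\ell(\theta)^2+(t-\theta)^2},\qquad k_\theta(t)\ge\frac c{\ell(\theta)}\ \text{ for }|t-\theta|\le2\ell(\theta).
$$
By (A6), $\int_Ek_\theta\ge a$ for an absolute $a>0$ that does not depend on $\gamma_0$.

The $2\pi$-periodisation of $k_\theta$ is at most $C/\ell_0$, so $\int_EUk_\theta\le\int_E|g|k_\theta\le C$. As $K\ell\ge1$, we get
$$
U(\theta)\le C_1K\ell(\theta)+\int_{E^c}U\,k_\theta .\tag{A8}
$$
Also $|\ell(t)-\ell(\theta)|\le\gamma\min(|t-\theta|,2)$. For small $\gamma_0$, this gives
$$
\int|\ell(t)-\ell(\theta)|\,k_\theta(t)\,dt\le C\gamma\,\ell(\theta)\log(eK)\le\tfrac a2\,\ell(\theta).
$$
Consequently $\int_{E^c}\ell\,k_\theta\le(1-a/2)\ell(\theta)$.

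Put $D=2C_1/a$ and $M=\max\{0,\sup_{\mathbb R}(U-DK\ell)\}$, which is finite. Substituting $U\le M+DK\ell$ into (A8) gives $U\le DK\ell+(1-a)M$. Hence $M=0$, which proves (A7).

**Step 3 (integration over $S$).** Let $F$ be the Fejér kernel of order $\lceil1/\ell_0\rceil\le K$, scaled so that $F(0)=1$. It satisfies
$$
0\le F(v)\le C\big(1+\operatorname{dist}(v,2\pi\mathbb Z)/\ell_0\big)^{-2}.
$$
Therefore $\int_{\tilde S}F(t-\theta)\,d\theta\le C\epsilon\ell_0$ for every $t$.

For $\theta\in\tilde S$, apply (A7) to $g(t)=P(\sin t)\cos(t)F(t-\theta)$. Integrating over $\theta\in\tilde S$ and changing variables gives $\int_S|P|\le C\epsilon e^{Db}\int_{E_\pm}|P|$. Since $b\ge1$, the lemma follows. ∎

The second lemma is a standard fact from the Markov moment problem (Krein and Nudelman, 1977). We include its proof.

**Lemma A4.** Let $S,E$ be disjoint bounded sets of positive measure. Suppose $\int_S|P|\le\Gamma\int_E|P|$ for all polynomials $P$ of degree less than $K$. Then there is a nonzero polynomial $Q$ of degree at most $K$ such that $1_S+\Gamma\operatorname{sgn}(Q)1_E$ integrates every such $P$ to zero.

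*Proof.* By Hahn–Banach, some $g$ with $|g|\le1$ satisfies $\Gamma\int_EgP=-\int_SP$ for all these $P$. As $g$ ranges over $|g|\le1$, the vectors $(\int_Egx^j)_{j=0}^K$ form a compact convex set. Keep the first $K$ coordinates fixed and maximise the last. This reaches a boundary point. A supporting hyperplane there gives a nonzero $Q$ with $\int_EgQ=\int_E|Q|$ for the maximising $g$. Thus $g=\operatorname{sgn}Q$ almost everywhere on $E$. ∎

### A2.2 Proof of part (i)

**Step 1 (parameters).** Let $c_1,c_2>0$ be small constants. Put $N_0=2/c_1$ and $\Gamma=1/(2\kappa)$, and set
$$
K=\lfloor\min\{c_1N_{\max},\log n\}\rfloor,\qquad b=\min\big\{K,\max\{1,C_0^{-1}\log\Gamma\}\big\},
$$
$$
J=\lfloor\min\{c_1N_{\min},K/b\}\rfloor,\qquad\epsilon=\min\{1/18,e^{-C_0}\},\qquad r=c_2\sqrt K\,n^{-1/K}.
$$
Then Lemma A3 applies, $\epsilon e^{C_0b}\le\Gamma$, and
$$
Jb\ge c\min\{N_{\min}\log(1/\kappa),\,K\}.\tag{A9}
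$$
Dilate $S$ and $E_\pm$ by $r$, keeping their names, and put $E_0=E_+\cup E_-$. Lemma A4 gives polynomials $Q_0,Q_+,Q_-$ of degree at most $K$ such that the functions
$$
\kappa1_S+\tfrac12\operatorname{sgn}(Q_i)1_{E_i},\qquad i\in\{0,+,-\},\tag{A10}
$$
have vanishing Lebesgue moments of all orders below $K$.

**Step 2 (two models).** We first use step functions.

*Case $N_A\le N_Y$.* Let $p=p'$ equal $\kappa$ on $S$ and $1/2$ elsewhere. Let
$$
m=1_S+\operatorname{sgn}(Q_0)1_{E_0},\qquad m'=-m .
$$
The propensity has $2J$ jumps, and the outcome functions have $O(K)$ jumps.

*Case $N_A>N_Y$.* Let
$$
m=1_S+1_{E_+}-1_{E_-},\qquad m'=-1_S+1_{E_+}-1_{E_-}.
$$
Set $p=p'=\kappa$ on $S$. Elsewhere set $p=\frac12+\frac g4$ and $p'=\frac12-\frac g4$, where $g=\operatorname{sgn}(Q_+)1_{E_+}-\operatorname{sgn}(Q_-)1_{E_-}$. The propensities have $O(K)$ jumps, and the outcome functions have $O(J+\log^2K)$ jumps.

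Now average each step function over a moving window of length $n^{-3}$. A function with $j$ jumps becomes continuous with at most $2j+1$ affine pieces and keeps its bounds. For small $c_1$, both models lie in $\mathcal P(N_A,N_Y,\kappa)$. The second case uses $N_Y\ge C(\log\log n)^2$ here. Averaging changes each observed law in total variation, and each target, by $O(n^{-2})$. We may therefore continue with the step functions.

**Step 3 (indistinguishability).** For $v=\pm1$ put $h_v=p\,1\{m=v\}-p'\,1\{m'=v\}$. In both cases, each $h_v$ is plus or minus a function in (A10).

Given $X$, the pair $(A,\mu(Z,A))$ takes the values $(1,1)$, $(1,-1)$, $(1,0)$ and $(0,0)$. Their probabilities under the two models differ by the conditional expectations of $h_1$, $h_{-1}$, $0$ and $-h_1-h_{-1}$. Adding $e_y$ cannot increase total variation, so
$$
\mathrm{TV}(P,P')\le\sum_{v=\pm1}\mathbb E\,\big|\mathbb E[h_v(Z)\mid X]\big| .
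$$
Expand the conditional density of $Z$ about zero to degree $K-1$. The Taylor polynomial integrates to zero against $h_v$, which is supported in $[-r,r]$. Fourier inversion gives $\|\phi^{(K)}\|_\infty\le\sqrt{K!/(2\pi)}$. Thus, for small $c_2$,
$$
\big|\mathbb E[h_v(Z)\mid X]\big|\le\frac{(r/\sigma)^{K+1}}{\sqrt{K!}}\le\frac1{8n}.\tag{A11}
$$
The two continuous models therefore satisfy $n\,\mathrm{TV}(P,P')\le1/2$.

**Step 4 (separation).** For $0<x\le J\ell_0$, the set $\tilde S\cap[0,x]$ has length at least $\epsilon x$. Taking $x=\min(J\ell_0,1/r)$ shows that
$$
\Pr(Z\in S)\ge c\min\{1,rJb/K\}.
$$
The right side is at least $c/\sqrt{n\log n}$, so errors of order $1/n$ are negligible.

In the second case, $\psi-\psi'=2\Pr(Z\in S)$. In the first, $m=2h_1+(1-2\kappa)1_S$, so (A11) gives $\psi-\psi'=2(1-2\kappa)\Pr(Z\in S)+O(1/n)$.

Write $u=(\log n)/K\ge1$ and $V=N_{\min}\log(1/\kappa)$. By (A1) and (A9),
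$$
R_n\ge c\min\Big\{1,\ \frac{Ve^{-u}}{\sqrt{\log n}},\ \sqrt K\,e^{-u}\Big\}.
$$
If $c_1N_{\max}\ge\log n$, then $u\le2$ and (i) follows. Otherwise $K\asymp N_{\max}$ and $V\le CK\log n$, so
$$
\frac{Ve^{-4u}}{\sqrt{\log n}}\le CK^{3/2}\sqrt u\,e^{-4u}\le C\big(\sqrt K\,e^{-u}\big)^3 .
$$
Hence $R_n\ge c\min\{1,Vn^{-4/K}/\sqrt{\log n}\}$, which again gives (i). ∎

## A3 Proof of Theorem 2

The following periodic pair is also used for Theorem 3. Let $\theta\in[\kappa,1/2)$, and let $g:\mathbb R\to[0,1]$ be continuous with compact support in $(0,1)$. Put
$$
m_0(s)=g\Big(\frac s{1-\theta}\Big)-g\Big(\frac{1-s}\theta\Big).
$$
The two terms have disjoint supports in $(0,1)$. Let $p_0:\mathbb R\to[\kappa,1-\kappa]$ equal $\theta$ on the first support and $1-\theta$ on the second. For $\Lambda\ge1$, define the triangle wave $T(z)=1-\operatorname{dist}(\Lambda z_1,2\mathbb Z)$.

**Lemma A5.** The models $p=p_0\circ T$, $m=\pm m_0\circ T$ satisfy
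$$
\mathrm{TV}(P_+,P_-)\le Ce^{-c\Lambda^2},\qquad\psi_\pm=\pm(1-2\theta)\int g+O(e^{-c\Lambda^2}),
$$
with constants depending only on $\rho$.

*Proof.* For an event $G$, put $t_x(v)=\Pr\{(x,1,v+e_y)\in G\}$ and
$$
h_x(s)=p_0(s)\big[t_x(m_0(s))-t_x(-m_0(s))\big].
$$
Then $P_+(G)-P_-(G)=\mathbb E\,h_X(T(Z))$. The two bumps contribute opposite amounts to $\int_0^1h_x$, because each carries the factor $\theta(1-\theta)$. So $h_x\circ T$ is bounded by one, has period $2/\Lambda$ in $z_1$, and has mean zero.

Reduced modulo $2/\Lambda$, a normal law with variance at least $\sigma^2$ is uniform up to relative error $\sum_{j\ne0}e^{-\pi^2j^2\Lambda^2\sigma^2/2}$. Applying this to $Z_1$ given $X$ proves the first claim. Applying it to $Z_1$ proves the second, since $\int_0^1m_0=(1-2\theta)\int g$. ∎

From now on, $\Lambda=2^k\asymp\sqrt{\log n}$ is large enough that these errors, and $\Pr(|Z_1|>\Lambda)$, are $O(n^{-2})$.

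*Proof of Theorem 2.* A network with $s$ nonzero parameters has at most $s$ nonconstant hidden units, and so at most $2^s$ pieces on a line. If $s\le\frac12\log\log n$, then $2^s=o(\sqrt{\log n})$. Part (i) follows from Theorem 1(iii).

For (ii), the estimator $\frac2n\sum_iA_iY_i$ has variance $O(1/n)$. Its bias is $\mathbb E[(2p(Z)-1)m(Z)]$, which has modulus at most $1-2\kappa$. This gives the upper limit.

For the lower limit, take $\theta=\kappa$ and fix bounded piecewise linear $g$ and $p_0$. Following the sawtooth construction of Telgarsky (2016), set
$$
t_0=|z_1|/\Lambda,\qquad t_{j+1}=|2t_j-1| .
$$
Then $t_{2k}=T(z)$ whenever $|z_1|\le\Lambda$. Each step uses two ReLU units and six parameters in $[-2,2]$. The fixed functions $p_0$ and $\pm m_0$ need $O(1)$ further parameters in that range. The total for each module is
$$
12k+O(1)=6\log_2\log n+O(1)<9\log\log n .
$$
These networks agree with the periodic models except on an event of probability $O(n^{-2})$. Lemma A5 and (A1) give $\liminf R_n\ge(1-2\kappa)\int g$. Finally, let $\int g$ tend to one. ∎

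## A4 Proof of Theorem 3

Constants here may also depend on $\alpha,\beta,\kappa$ and $L$.

**Lower bound.** Fix a smooth nonzero $g_0\ge0$ supported in $[1/4,3/4]$. Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,0.45]$ and to $1$ on $[0.55,\infty)$. For a small constant $\epsilon$, apply Lemma A5 with
$$
\theta=\tfrac12-\epsilon\Lambda^{-\alpha},\qquad g=\epsilon\Lambda^{-\beta}g_0,\qquad p_0=\tfrac12+\epsilon\Lambda^{-\alpha}\chi .
$$
Both $p_0$ and $m_0$ are constant near $0$ and $1$, so their compositions with $T$ are smooth. The required Hölder norms are at most one for small $\epsilon$. The two targets differ by at least $c\Lambda^{-\alpha-\beta}$, and (A1) gives the lower bound.

**Upper bound.** Use the estimator of Section A1.1 over $\mathcal H(\alpha,\beta,\kappa)$. Assume (A2), and take $\Omega=c\sqrt\lambda$.

Fix an even Schwartz function $q$ whose Fourier transform is one on $\{|t|\le1/2\}$ and zero outside $\{|t|\le1\}$. Write $q_\Omega=\Omega^dq(\Omega\,\cdot)$. A bounded function $g$ with spectrum in $\{|t|<\Omega/2\}$ equals $q_\Omega*g$. For such $g$, (A3) gives
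$$
|\mathbb E f_j(Z)g(Z)|\le Cn^{-c}\|g\|_\infty,\qquad j=1,2.\tag{A12}
$$

For any bounded $g$, put $\bar g=q_{\Omega/5}*g$. Inequality (A12) applies to $\bar g$ and to products of two such functions. All moments of $q$ of positive order vanish, so $\|g-\bar g\|_\infty\le C\Omega^{-a}\|g\|_{C^a}$ for $a\in\{\alpha,\beta\}$.

First, $\|f_1\|^2=\mathbb E[f_1(f_1-\bar f_1)]+O(n^{-c})$, which gives $\|f_1\|\le C\Omega^{-\alpha}$.

Next let $D=m-m'$. We have
$$
pD=f_2-f_1\overline{m'}-f_1(m'-\overline{m'}).
$$
By (A12) and Cauchy–Schwarz, every bounded $g$ satisfies
$$
|\mathbb E[pD\bar g]|\le C\Omega^{-\alpha-\beta}\|\bar g\|+Cn^{-c}\|g\|_\infty .\tag{A13}
$$
Taking $g=D$ gives
$$
\kappa\|D\|^2\le C\Omega^{-\beta}\|D\|+C\Omega^{-\alpha-\beta}\big(\|D\|+\Omega^{-\beta}\big)+Cn^{-c},
$$
so $\|D\|\le C\Omega^{-\beta}$.

Finally, take $g=1/p$ in (A13). This function has bounded $C^\alpha$ norm, and hence
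$$
|\psi-\psi'|=|\mathbb E D|\le|\mathbb E[pD\bar g]|+\|D\|\,\|g-\bar g\|_\infty\le C\Omega^{-\alpha-\beta}.
$$
Since $\Omega\asymp\sqrt{\log n}$, this proves the upper bound. ∎
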